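# When Mean-Square Convergence Implies Input-to-State Stability and $\mathcal H_\infty$ Performance in Stochastic Linear Networked and Quantized Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear networked and quantized control systems with random transmission intervals, delays and packet losses, scheduled by a quadratic protocol. Ren and Xiong gave sufficient matrix inequalities for exponential mean-square input-to-state stability and $\mathcal H_\infty$ performance with respect to the quantization errors. We give a necessary and sufficient condition. If the bounded intervals and delays have a joint density, the two properties hold together, at some finite attenuation level, exactly when the loop *without quantization* converges in mean square from each initial state. We prove this for almost every quadratic protocol under a rank condition and an eigenvalue condition on the open loop. We also prove it for the Try-Once-Discard protocol, with ties going to the least reliable node, when no step response between nodes is a nonzero affine function of time and any direct feedthrough meets a nondegeneracy condition. Examples show that the equivalence fails under periodic sampling, and that it covers systems with no Lyapunov function of the type used by Ren and Xiong.

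## I. Introduction

In a networked control system (NCS), sensors and actuators share a channel that serves one node at a time. The data are sampled irregularly, quantized, delayed and sometimes lost. A common way to share the channel is the Try-Once-Discard (TOD) protocol [1], which serves the node with the largest error. More generally, a quadratic protocol serves the node that maximizes a quadratic form. Such protocols make the closed loop discontinuous even when the plant and controller are linear.

Both deterministic and stochastic models have been analysed. For deterministic models, linear matrix inequalities (LMIs) certify stability [2] and robustness to quantization [3]. For stochastic models without quantization, sufficient conditions are given in [4], [5] and, for nonlinear plants, in [6]. Ren and Xiong [7, Theorem 1] combine all of these network effects. They seek one quadratic Lyapunov function per node, and state sufficient LMIs for exponential mean-square input-to-state stability (EMSISS) and $\mathcal H_\infty$ performance. Exact mean-square stability conditions are known for linear systems with i.i.d. coefficients [8], but these do not allow state-dependent scheduling.

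The discontinuity is a real obstacle, because an exponentially stable discontinuous system may have no robustness [9]. The known remedy is to assume more, namely a continuous Lyapunov function or stability of a set-valued regularization [10]–[12]. In an NCS, the regularization lets an adversary resolve ties between nodes.

The main contribution of this paper is to show that random timing makes this stronger assumption unnecessary. Suppose that intervals and delays have a joint density. Then mean-square convergence of the unquantized loop, with no rate and no uniformity in the initial state, already implies EMSISS and a finite $\mathcal H_\infty$ level. Under explicit conditions on the open loop, Theorem 2 proves this for almost every quadratic protocol. Theorem 3 proves it for TOD with ties going to the least reliable node. The hypothesis is necessary, so in these cases it contains every valid sufficient condition. For TOD, the key fact is that with $L$ nodes, almost surely at most $2L+1$ ties ever affect a trajectory. This holds even for identical subsystems and duplicated sensors.

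The second contribution concerns arbitrary bounded distributions. Theorem 1 characterizes EMSISS under adversarial ties for every quadratic protocol. It is a mean-square counterpart of the principle in [10]–[12]. For TOD we show that this characterization is exact for the protocol itself, including the infimal attenuation level. Corollary 1 then removes the no-saturation assumption of [7], at the cost of one reliably broadcast bit per transmission. These results are exact characterizations, and we do not claim a finite LMI test.

Section II gives the model. Section III studies a set-valued overapproximation of the protocol. Section IV contains the main results, Section V the examples, and Section VI the conclusion.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|w\|_W^2:=w^\top Ww$. The pair $(x,y)$ is a stacked column vector. $\mathbb P$ and $\mathbb E$ denote probability and expectation. We write "a.s." for almost surely and "usc" for upper semicontinuous.

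## II. System Model and Problem Formulation

The plant and controller of [7] are
$$\dot x_p=A_px_p+B_p\hat u,\quad y=C_px_p,\qquad \dot x_c=A_cx_c+B_c\hat y,\quad u=C_cx_c+D_c\hat y .$$
Put $\xi:=(x_p,x_c)$. Let $z$ collect the signals sent over the network, and let $v$ collect their most recently received values. Then
$$\dot\xi=A\xi+Bv,\qquad z=C\xi+Dv. \tag{1}$$
If $z=(y,u)$, then
$$A=\begin{bmatrix}A_p&0\\0&A_c\end{bmatrix},\quad B=\begin{bmatrix}0&B_p\\B_c&0\end{bmatrix},\quad C=\begin{bmatrix}C_p&0\\0&C_c\end{bmatrix},\quad D=\begin{bmatrix}0&0\\D_c&0\end{bmatrix}.$$
If $u$ is wired to the actuators, so that $z=y$, then
$$A=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\quad B=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\quad C=\begin{bmatrix}C_p&0\end{bmatrix},\quad D=0. \tag{2}$$

### A. Information Transmission

The vector $z$ is split among $L\ge2$ nodes, with corresponding blocks $B_i$, $C_i$, $D_{ij}$. Each node is either a sensor node or an actuator node. The only structure of (1) that we use is the consequence
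$$D_{ii}=0,\qquad D_{jl}D_{li}=0\qquad\text{for all }i,j,l. \tag{3}$$

At the sampling time $t_k$, with $t_0=0$, the quantized signal is $z(t_k)+\epsilon_k$. One node $\sigma_k$ sends its block. Unless the packet is lost, it overwrites the same block of $v$ at time $r_k=t_k+\tau_k$. Between arrivals, $v$ is constant. Let $h_k:=t_{k+1}-t_k$.

**Assumption 1.** The triples $\theta_k=(h_k,\tau_k,\nu_k)$ are i.i.d., with $0<h_{\min}\le h_k\le h_{\rm mati}<\infty$ and $0\le\tau_k<h_k$. The variable $\nu_k$ is uniform on $[0,1]$ and independent of $(h_k,\tau_k)$. A packet of node $i$ is delivered if and only if $\nu_k\le p_i$, where $p_i\in(0,1]$.

The Bernoulli losses of [7] correspond to one value of $p_i$ for the sensors and another for the actuators. The next assumption is used only where stated.

**Assumption 2.** The pair $(h_k,\tau_k)$ has a density on $\mathbb R^2$.

### B. Discrete-Time System Model

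Let $x:=(\xi,v)\in\mathbb R^n$ and
$$F:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad G:=\begin{bmatrix}0\\I\end{bmatrix},\qquad E:=\begin{bmatrix}-C&I-D\end{bmatrix}.$$
The network-induced error is $e=v-z=Ex$. The state $(\xi,e)$ used in [7] is an invertible linear image of $x$. Let $E_i$ and $G_i$ be the block row and block column of node $i$. Then $x_k:=x(t_k)$ satisfies
$$x_{k+1}=\mathcal A_{\sigma_k}(\theta_k)x_k+\mathcal B_{\sigma_k}(\theta_k)\epsilon_k, \tag{4}$$
where
$$\mathcal B_i(\theta)w:=\mathbf 1_{\{\nu\le p_i\}}e^{F(h-\tau)}G_iw_i,\qquad \mathcal A_i(\theta):=e^{Fh}-\mathcal B_i(\theta)E .$$
We usually omit $\theta$. Fix $\kappa\ge1$ bounding all $\|\mathcal A_i\|$ and $\|\mathcal B_i\|$. The performance output is $Hx_k$ for a given matrix $H$. The input $\epsilon_k$ is square integrable and *adapted*, meaning that it is a Borel function of $\theta_0,\dots,\theta_{k-1}$.

### C. Time-Scheduling Protocols

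Given symmetric matrices $Q_1,\dots,Q_L$, the *quadratic protocol* is
$$\sigma_k=\min\mathcal S(x_k,\epsilon_k),\qquad \mathcal S(x,\epsilon):=\arg\max_i\ (x,\epsilon)^\top Q_i(x,\epsilon). \tag{5}$$
A *tie* occurs when $\mathcal S$ has more than one element. Adding the same matrix to all $Q_i$ does not change the protocol. The *TOD protocol* with weights $W_i\succ0$ is the special case
$$\mathcal S(x,\epsilon)=\arg\max_i\|\epsilon_i-E_ix\|_{W_i}. \tag{6}$$

A *rule* is a Borel map $s$ with $s(x)\in\mathcal S(x,0)$ for all $x$. Without quantization, (5) uses the rule $s^\circ(x):=\min\mathcal S(x,0)$.

### D. Problem Statement

The first two definitions follow [7], with expectations on the right because quantization errors are random.

**Definition 1.** The system (4), (5) is *EMSISS* if there are $c_1,c_2,\gamma_1>0$ such that, for all $x_0$, inputs and $k\ge1$,
$$\mathbb E\|x_k\|^2\le c_1e^{-c_2k}\|x_0\|^2+\gamma_1\max_{l<k}\mathbb E\|\epsilon_l\|^2. \tag{7}$$

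**Definition 2.** It achieves *$\mathcal H_\infty$ performance at level $\gamma_2$* if there is $c_3$ such that, for all $x_0$ and inputs,
$$\sum_{k\ge0}\mathbb E\|Hx_k\|^2\le c_3\|x_0\|^2+\gamma_2\sum_{k\ge0}\mathbb E\|\epsilon_k\|^2. \tag{8}$$

**Definition 3.** A rule $s$ is *attractive* if the solution of $x_{k+1}=\mathcal A_{s(x_k)}(\theta_k)x_k$ satisfies $\liminf_k\mathbb E\|x_k\|^2=0$ for every $x_0$. The *unquantized loop is attractive* if $s^\circ$ is attractive.

Setting $\epsilon=0$ in (7) shows that attractivity of the unquantized loop is necessary for EMSISS. Our problem is to determine when it is sufficient for (7) and (8).

## III. Overapproximation of the Protocol

We overapproximate (5) by allowing any adapted choice $\sigma_k\in\mathcal S(x_k,\epsilon_k)$. The map $\mathcal S$ has a closed graph and is invariant under positive scaling.

A Borel function $V$ is a *Lyapunov function at level $\gamma$* if there are $a_1,a_2,a_3>0$ such that $a_1\|x\|^2\le V(x)\le a_2\|x\|^2$ and
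$$\mathbb EV(\mathcal A_ix+\mathcal B_i\epsilon)\le V(x)-a_3\|x\|^2-\|Hx\|^2+\gamma\|\epsilon\|^2 \tag{9}$$
for all $x$, $\epsilon$ and $i\in\mathcal S(x,\epsilon)$. The following value iteration, of optimal stopping type, searches for such a function.

**Procedure**

1. Set $V_0(x):=\|x\|^2$.
2. For $N=1,2,\dots$, set
$$V_N(x):=\min\big\{\|x\|^2,\ N^{-1}\|x\|^2+\mathcal T_NV_{N-1}(x)\big\},$$
where
$$\mathcal T_Nf(x):=\sup_{\epsilon,\ i\in\mathcal S(x,\epsilon)}\big\{\mathbb Ef(\mathcal A_ix+\mathcal B_i\epsilon)-2\kappa^2(N+1)\|\epsilon\|^2\big\}.$$
3. Stop as soon as $V_N<1$ on the unit sphere.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) If the Procedure stops at step $N$, then $N(1+\|H\|^2)V_N$ is a Lyapunov function.*

*(b) If it never stops, there are a rule $s$ and a Borel function $U\not\equiv0$ such that*
$$0\le U(x)\le\|x\|^2,\qquad U(x)\le\mathbb EU(\mathcal A_{s(x)}x)\qquad\text{for all }x. \tag{10}$$

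*Proof.* Let $f$ be usc and positively homogeneous of degree two, with $0\le f\le\|\cdot\|^2$. The expression maximized in $\mathcal T_Nf$ is nonnegative at $\epsilon=0$ and is at most $2\kappa^2(\|x\|^2-N\|\epsilon\|^2)$. We may therefore restrict to $\|\epsilon\|^2\le\|x\|^2/N$. The expression is usc in $(x,\epsilon)$ by Fatou's lemma, and $\mathcal S$ has a closed graph. Hence the supremum is attained, and $\mathcal T_Nf$ is usc, nonnegative and homogeneous.

By induction, every $V_N$ has the properties assumed of $f$. Also $V_N\le V_{N-1}$, since $\mathcal T_Nf$ is nondecreasing in $f$ and nonincreasing in $N$.

(a) By homogeneity, the second term attains the minimum everywhere. Thus
$$V_N=N^{-1}\|\cdot\|^2+\mathcal T_NV_{N-1}\ge N^{-1}\|\cdot\|^2+\mathcal T_NV_N .$$
This gives $V_N\ge N^{-1}\|\cdot\|^2$ and, after scaling, (9).

(b) Let $U:=\lim_NV_N$. The sets $\{x:\|x\|=1,\ V_N(x)\ge1\}$ are nonempty, compact and nested, so $U\not\equiv0$.

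Fix $x$ and let $(\epsilon_N,i_N)$ attain $\mathcal T_NV_{N-1}(x)$. Then $\epsilon_N\to0$. Along a subsequence $i_N$ equals a fixed $i$, and $i\in\mathcal S(x,0)$. For $N>M$ in this subsequence,
$$U(x)\le N^{-1}\|x\|^2+\mathbb EV_M(\mathcal A_ix+\mathcal B_i\epsilon_N).$$
Let $N\to\infty$ using upper semicontinuity, and then $M\to\infty$ using dominated convergence. This gives $U(x)\le\mathbb EU(\mathcal A_ix)$. Take $s(x)$ to be the least $i\in\mathcal S(x,0)$ with this property. ∎

We will exclude case (b) by comparing $s$ with $s^\circ$. Along the unquantized solution under $s$, call $k$ a *deviation* if
$$\mathcal A_{s(x_k)}(\theta_k)x_k\ne\mathcal A_{s^\circ(x_k)}(\theta_k)x_k .$$

**Lemma 2.** *Let Assumption 1 hold, let the unquantized loop be attractive, and let the rule $s$ and the Borel function $U$ satisfy (10). If, for some integer $m$, the solution from $x$ has a.s. at most $m$ deviations, then $U(x)=0$.*

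*Proof.* Let $Z_m$ be the Borel set of such $x$, and let $Z_{-1}:=\emptyset$. Suppose that $U=0$ on $Z_{m-1}$, and take $x\in Z_m$. Let $T$ be the first deviation. By the Markov property, $x_{T+1}\in Z_{m-1}$ a.s. on $\{T<\infty\}$. On $\{T\ge N\}$, the state $x_N$ equals the state $x_N^\circ$ obtained under $s^\circ$.

By (10), $U(x_k)$ is a submartingale. Optional stopping at $\min\{T+1,N\}$ gives
$$U(x)\le\mathbb E\big[U(x_{T+1})\mathbf 1_{\{T<N\}}\big]+\mathbb E\big[U(x_N)\mathbf 1_{\{T\ge N\}}\big]\le\mathbb E\|x_N^\circ\|^2 .$$
The lower limit of the right side is zero. Induction on $m$ finishes the proof. ∎

## IV. Stability and $\mathcal H_\infty$ Performance Analysis

We begin with the standard dissipation estimate; compare [7, Lemma 2].

**Lemma 3.** *Under Assumption 1, a Lyapunov function at level $\gamma$ yields (7), and (8) with $\gamma_2=\gamma$, for every adapted choice $\sigma_k\in\mathcal S(x_k,\epsilon_k)$.*

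*Proof.* We may assume $a_3<a_2$. Since $\theta_k$ is independent of $(x_k,\epsilon_k,\sigma_k)$, (9) gives
$$\mathbb EV(x_{k+1})\le(1-a_3/a_2)\,\mathbb EV(x_k)-\mathbb E\|Hx_k\|^2+\gamma\,\mathbb E\|\epsilon_k\|^2 .$$
Iteration gives (7), and summation gives (8) with $c_3=a_2$. ∎

### A. The Quadratic Protocol Case

**Theorem 1.** *Let Assumption 1 hold. For any quadratic protocol, the following statements are equivalent.*

1. *Every rule is attractive.*
2. *The Procedure stops.*
3. *A Lyapunov function exists.*
4. *The estimates (7) and (8) hold, with common constants, for all adapted choices $\sigma_k\in\mathcal S(x_k,\epsilon_k)$.*

*Proof.* If the Procedure never stops, Lemma 1(b) gives a rule $s$ and a point $x_0$ with $0<U(x_0)\le\mathbb EU(x_k)\le\mathbb E\|x_k\|^2$ for all $k$. So 1 implies 2. Lemma 1(a) and Lemma 3 give the next two implications. Setting $\epsilon=0$ shows that 4 implies 1. ∎

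We now replace "every rule" by the single rule $s^\circ$. Let $S_i$ be the state block of $Q_i$, and define
$$f_i:=\max\Big\{\min_{j\ne i}x^\top(S_i-S_j)x:\ Fx=0,\ E_ix=0,\ \|x\|=1\Big\},$$
with $\max\emptyset=-\infty$. Call the protocol *nondegenerate* if:

- **(N1)** $\psi^\top(S_i-S_j)\psi\ne0$ for all $i\ne j$ and every complex eigenvector $\psi$ of $F$ with nonzero eigenvalue. The transpose is taken without conjugation.
- **(N2)** $f_i\ne0$ for every $i$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let every $A^nB_i$ have full column rank, and let the protocol be nondegenerate. Then (4), (5) is EMSISS if and only if the unquantized loop is attractive. In that case all statements of Theorem 1 hold, so $\mathcal H_\infty$ performance is achieved at a finite level.*

*If every nonzero eigenvalue of $A$ has geometric multiplicity one, then Lebesgue-almost every $(Q_1,\dots,Q_L)$ is nondegenerate.*

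*Proof.* Necessity was noted in Section II-D. Suppose that the unquantized loop is attractive, and let $s,U$ satisfy (10). By Lemma 1(b) and Theorem 1, it suffices to prove $U\equiv0$. Let $\mathcal N:=\ker F^n$.

*Step 1: if $x\notin\mathcal N$, then $\mathcal S(e^{Ft}x,0)$ is a singleton for all but countably many $t$.*

Write $e^{Ft}x=\sum_\lambda e^{\lambda t}x_\lambda(t)$ with nonzero polynomial vectors $x_\lambda$. Choose an exponent $\lambda$ of largest modulus, so that $\lambda\ne0$. Two exponents in the sum add up to $2\lambda$ only if both equal $\lambda$. Hence the coefficient of $e^{2\lambda t}$ in
$$(e^{Ft}x)^\top(S_i-S_j)e^{Ft}x$$
is $x_\lambda(t)^\top(S_i-S_j)x_\lambda(t)$. The leading coefficient of $x_\lambda$ is an eigenvector, so by (N1) this polynomial is nonzero for $i\neq j$. The displayed analytic function is therefore not identically zero, and has only countably many zeros.

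*Step 2: $U=0$ outside $\mathcal N$.*

Condition on $x_k$ and put $i:=s(x_k)$, $d:=E_ix_k$. Then
$$x_{k+1}=e^{Fh_k}\big(x_k-\mathbf 1_{\{\nu_k\le p_i\}}e^{-F\tau_k}G_id\big).$$
If $d\ne0$, the analytic map $\tau\mapsto F^n(x_k-e^{-F\tau}G_id)$ has derivative $e^{-F\tau}(A^nB_id,0)\ne0$. So it has only countably many zeros.

Assumption 2, Step 1 and Fubini's theorem now give the following. If $x_k\notin\mathcal N$, or if a packet with $d\ne0$ is delivered, then a.s. $x_{k+1}\notin\mathcal N$ and there is no tie at $x_{k+1}$.

A solution starting outside $\mathcal N$ therefore a.s. has no deviation after $k=0$. Lemma 2 applies with $m=1$.

*Step 3: $U=0$ on $\mathcal N$.*

If $f_i>0$, a maximizer $x$ in its definition has $\mathcal S(x,0)=\{i\}$ and $\mathcal A_ix=x$. This contradicts attractivity. By (N2), all $f_i$ are negative.

Let $0\ne x\in\mathcal N$. Then $e^{Ft}x$ is a polynomial in $t$, and its direction tends to a unit vector $\psi\in\ker F$ as $t\to\infty$. For each node $i$ there are two cases.

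- If $E_ie^{Ft}x\not\equiv0$, this vector is nonzero for all large $t$.
- If $E_ie^{Ft}x\equiv0$, then $E_i\psi=0$. Since $f_i<0$, some $j$ has $\psi^\top(S_j-S_i)\psi>0$. Hence $i\notin\mathcal S(e^{Ft}x,0)$ for all large $t$.

So there is an integer $k_0$ such that, for $t\ge k_0h_{\min}$, every node in $\mathcal S(e^{Ft}x,0)$ has nonzero error.

By Step 2, on the event $\{x_N\in\mathcal N\}$ a.s. no packet with $d\neq0$ has been delivered before step $N$. Thus $x_k=e^{Ft_k}x$ for $k\le N$, and all packets with $k_0\le k<N$ were lost. Since $U$ vanishes outside $\mathcal N$,
$$U(x)\le\mathbb EU(x_N)\le\big(1-\min_ip_i\big)^{N-k_0}\max_{0\le t\le Nh_{\rm mati}}\|e^{Ft}x\|^2\qquad(N>k_0).$$
The maximum grows polynomially in $N$, so $U(x)=0$.

*Step 4: genericity.*

The eigenvectors of $F$ with nonzero eigenvalue are those of $A$, padded with zeros. Under the multiplicity hypothesis they form finitely many complex lines. So (N1) excludes finitely many proper linear subspaces of tuples $(Q_1,\dots,Q_L)$. Replacing $Q_i$ by $Q_i+tI$ adds $t$ to $f_i$, so $\{f_i=0\}$ is a null set by Fubini's theorem. ∎

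### B. The TOD Protocol Case

TOD often violates (N1), for instance when some mode with nonzero eigenvalue is invisible to two of the nodes. Ties can then have positive probability, and a different argument is needed.

**Assumption 3.**

(a) For all nodes $i,l$ and all vectors $d$: if $C_iA^mB_ld=0$ for every $m\ge1$, then $C_iB_ld=0$ and $D_{il}d=0$.

(b) Either $D=0$, or both of the following hold: $A$ has no nonzero purely imaginary eigenvalue, and each $W_i-D_{ji}^\top W_jD_{ji}$ with $i\ne j$ is positive or negative definite.

**Remark 1.** Part (a) says that no step in $v_l$ produces a response of $z_i$ that is a nonzero affine function of time. By the Cayley–Hamilton theorem, it is a finite rank test. The same theorem shows that Assumption 3 holds for all $B$, $C$ and weights if $D=0$ and $A$ is nonsingular. □

Along an unquantized solution, call transmission $k$ *contested* if there is a tie at $x_k$, the packet is delivered, and $E_{\sigma_k}x_k\ne0$.

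**Lemma 4.** *Let Assumptions 1–3 hold for the protocol (6). For every rule and every $x_0$, there are a.s. at most $2L+1$ contested transmissions.*

*Proof.* The idea is to continue the solution analytically in the sampling and arrival times, and then to vary one time at a time.

Fix a sequence $l_0,l_1,\dots$ in $\{0,\dots,L\}$. Here $l_k$ is the node whose packet is delivered at step $k$, and $l_k=0$ denotes a loss, with $G_0E_0:=0$. Regard $r_0,t_1,r_1,t_2,\dots$ as unrestricted real variables, and define
$$\chi_0(t):=e^{Ft}x_0,\qquad \chi_{k+1}(t):=\chi_k(t)-e^{F(t-r_k)}G_{l_k}E_{l_k}\chi_k(t_k). \tag{11}$$
Each $\chi_k$ is real analytic in all its variables and satisfies $\partial_t\chi_k=F\chi_k$. It does not depend on $t_k$, $r_k$ or later times. For the realized sequence and times, $x_k=\chi_k(t_k)$.

Below, $\equiv$ means equality for all values of the variables. Say that node $i$ is *at rest at stage $k$* if $E_iF\chi_k\equiv0$.

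*Step 1: if $i$ is at rest at stage $k+1$, then it is at rest at stage $k$, and*
$$E_i\chi_{k+1}\equiv0\ \text{ if }l_k=i,\qquad E_i\chi_{k+1}\equiv E_i\chi_k\ \text{ if }l_k\ne i. \tag{12}$$

This is clear for a loss. Otherwise put $l:=l_k$ and $d:=E_l\chi_k(t_k)$. By (11),
$$E_iF\chi_k(t)\equiv E_iFe^{F(t-r_k)}G_ld=-C_ie^{A(t-r_k)}B_ld .$$
Neither the left side nor $d$ depends on $r_k$. Hence $C_iA^mB_ld=0$ for all $m\ge1$. Assumption 3(a) gives $C_iB_ld=0$ and $D_{il}d=0$. Both sides therefore vanish, and $i$ is at rest at stage $k$.

It also follows that $E_ie^{F(t-r_k)}G_ld=E_iG_ld$. This equals $d$ if $l=i$ and $0$ otherwise. Since $E_i\chi_k$ is constant in $t$, (12) follows.

*Step 2: let $1\le k<K$ be consecutive indices with $l_k=l_K=i$. If, for some $j\ne i$,*
$$\|E_i\chi_K(t_K)\|_{W_i}^2\equiv\|E_j\chi_K(t_K)\|_{W_j}^2, \tag{13}$$
*then $i$ is at rest at stage $k$.*

Fix the variables preceding $t_k$. Set $r_k=t_{k+1}=r_{k+1}=\dots=t_K=r$, and leave $t_k$ free. With $d(t):=E_i\chi_k(t)$, we obtain
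$$\chi_K(r)=\Phi\chi_k(r)-\Phi G_i\,d(t_k),$$
where $\Phi$ is the ordered product of the matrices $I-G_{l_m}E_{l_m}$ for $k<m<K$.

Let $J$ be the set of nodes in this product, so that $i\notin J$. By (3), for any node $m$,
$$E_m\Big(G_i+\sum_{l\in J}G_lD_{li}\Big)=\mathbf 1_{\{m=i\}}I-\mathbf 1_{\{m\notin J\}}D_{mi}.$$
This identity holds for every set of nodes not containing $i$. Induction on the number of factors therefore gives $\Phi G_i=G_i+\sum_{l\in J}G_lD_{li}$. In particular, $E_i\Phi G_i=I$ and $E_j\Phi G_i\in\{0,-D_{ji}\}$.

Suppose first that $D=0$. Then also $E_i\Phi=E_i$, and (13) becomes
$$\|d(r)-d(t_k)\|_{W_i}=\|E_j\Phi\chi_k(r)\|_{W_j}.$$
The right side does not depend on $t_k$, and the left side vanishes at $t_k=r$. So $d$ is constant.

In the other case of Assumption 3(b), fix $r$. Then (13) is a quadratic equation for $d(t_k)$ whose leading matrix, $W_i$ or $W_i-D_{ji}^\top W_jD_{ji}$, is definite. So $d$ is bounded on $\mathbb R$. A bounded exponential polynomial on $\mathbb R$ has only purely imaginary exponents, with constant coefficients. The exponents of $d$ are eigenvalues of $A$ or zero, so $d$ is again constant.

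*Step 3: counting.*

A real analytic function on $\mathbb R^m$ that is not identically zero vanishes only on a Lebesgue-null set [13]. By Assumption 2, $(r_0,t_1,\dots,r_{K-1},t_K)$ has a density. There are countably many finite sequences $(l_0,\dots,l_{K-1})$ and pairs $i,j$. So a.s. every tie that actually occurs is an identity (13) for the realized sequence.

Work on this event. Let $K$ be a contested transmission of node $i$, and suppose that the preceding delivery of $i$ occurred at some $k\ge1$. By Step 2, $i$ is at rest at stage $k$. It is not at rest at stage $K$, since Step 1 would then give $E_ix_K=0$.

By Step 1, the stages at which $i$ is at rest form an initial segment of the nonnegative integers. So each node has at most one such $K$.

Any other contested transmission is either the first delivery of a node, or the second delivery of the node $l_0$. The total is at most $L+L+1$. ∎

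**Theorem 3.** *Let Assumption 1 hold, and consider the TOD protocol (6).*

*(a) The system (4), (5) is EMSISS if and only if the statements of Theorem 1 hold. In that case the infimum of the achieved $\mathcal H_\infty$ levels is finite, and equals the infimum of the levels of Lyapunov functions.*

*(b) Let Assumptions 2 and 3 also hold, and let $p_1\le\dots\le p_L$. Then the system is EMSISS and achieves $\mathcal H_\infty$ performance at a finite level if and only if the unquantized loop is attractive.*

*Proof.* (a) Call a finite sequence $\pi=(w_k,\sigma_k)_{k<N}$ a *plan* if it is bounded and adapted, and $\sigma_k\in\arg\max_i\|w_{k,i}\|_{W_i}$. From any $x_0$, a plan generates
$$x_{k+1}=e^{Fh_k}x_k+\mathcal B_{\sigma_k}w_k,\qquad \epsilon_k:=w_k+Ex_k .$$
This is a solution of (4) with $\sigma_k\in\mathcal S(x_k,\epsilon_k)$.

Lengthen block $\sigma_k$ of each $w_k$ by $\eta>0$, using a fixed direction if that block is zero. Then $\sigma_k$ is the unique maximizer, so the new solution obeys (5). Its states and inputs differ from the old ones by $O(\eta)$, uniformly over the sample space.

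Extend the input by zero after step $N-1$, and let $\eta\to0$. It follows that (7) passes from the protocol (5) to all plans. So does (8), with both sums restricted to $k<N$.

On a finite horizon, the unquantized solution under any rule is generated by a plan. Thus EMSISS makes every rule attractive. The converse is contained in Theorem 1.

For the levels, Lemma 3 gives one inequality. For the other we use the available storage of Willems [14]. Let the level $\gamma_2$ be achieved, and put
$$Y_\pi(x_0):=\mathbb E\sum_{k<N}\big(\|Hx_k\|^2-\gamma_2\|\epsilon_k\|^2\big),\qquad Y:=\sup_\pi Y_\pi .$$
The empty plan is allowed, so $0\le Y\le c_3\|\cdot\|^2$. Each $Y_\pi$ is continuous. By Lindelöf's theorem, $Y=\sup_mY_{\pi_m}$ for a sequence of plans $\pi_m$.

Fix $x$, $\epsilon$ and $i\in\mathcal S(x,\epsilon)$. Build a plan that starts with $(\epsilon-Ex,i)$ and then follows whichever of $\pi_1,\dots,\pi_M$ is best for $x_1$. Pad it to a fixed length by steps with zero input, which cannot lower its value at $x$. Letting $M\to\infty$ gives
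$$Y(x)\ge\|Hx\|^2-\gamma_2\|\epsilon\|^2+\mathbb EY(\mathcal A_ix+\mathcal B_i\epsilon).$$
If $V$ is a Lyapunov function at level $\gamma$, then $Y+\eta V$ is one at level $\gamma_2+\eta\gamma$, for every $\eta>0$.

(b) Only sufficiency needs proof. Let $s,U$ satisfy (10), and let $k$ be a deviation. Put $i:=s(x_k)$ and $j:=s^\circ(x_k)$. These nodes are tied, and $j<i$, so $p_j\le p_i$.

If $\nu_k>p_i$, either packet would be lost. If $E_ix_k=0$, the tie forces $E_jx_k=0$. In both cases the two successor states coincide, which is impossible at a deviation. Every deviation is therefore a contested transmission.

Lemmas 4 and 2 give $U\equiv0$. By Lemma 1(b) the Procedure stops, and Theorem 1 applies. ∎

**Remark 2.** By part (a), EMSISS under TOD does not depend on how the nodes are numbered. The ordering in part (b) thus only specifies which unquantized loop to test, namely the one that gives ties to the least reliable node. □

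**Remark 3.** Lemma 4 fails without Assumption 3(a). Take $\dot\xi_1=v_3-v_4$, $\dot\xi_2=v_1-v_2$ and $z=(\xi_1,\xi_1,\xi_2,\xi_2)$, with unit weights, no losses and $h_{\rm mati}<1$. From $\xi=(1,0)$ and $v=0$, the nodes are served cyclically, and every second transmission is contested. □

### C. The Finite-Level Quantizer Case

So far $\epsilon$ has been an external input. We now generate it by a quantizer that may saturate, using the zooming idea of Brockett and Liberzon [15]. See [16] for zooming over erasure channels.

Let the quantizer of node $j$ satisfy $\|\mathbf q_j(z_j)-z_j\|\le\Lambda$ for $\|z_j\|\le M$. Finitely many levels suffice for this. The quantized value is $\mu_k\mathbf q_j(z_j/\mu_k)$ if $\|z_j\|\le M\mu_k$. Otherwise the node *overflows* and uses the value $0$. The common scale is updated by
$$\mu_{k+1}=\begin{cases}\rho\mu_k&\text{if some node overflows at }t_k,\\ \Omega\mu_k&\text{otherwise.}\end{cases} \tag{14}$$
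This requires one overflow bit to be broadcast reliably at each step. Put $m_k:=\sqrt L\,\Lambda\mu_k$.

**Corollary 1.** *Let Assumption 1 and the statements of Theorem 1 hold. For every $\Omega\in(0,1)$ and all sufficiently small $\eta>0$, there are $\rho>1$ and $M_0,c_4,c_5>0$ with the following property. If $M/\Lambda\ge M_0$, then for all $x_0$ and $\mu_0>0$ the system (4), (5), (14) satisfies*
$$\mathbb E\big(\|x_k\|^2+m_k^2\big)\le c_4e^{-c_5k}\big(\|x_0\|^2\max\{1,\|x_0\|/m_0\}^\eta+m_0^2\big).$$

*Proof.* A superscript $+$ denotes the next value, and expectations are conditional on the present. Scale a Lyapunov function so that $\|x\|^2\le V\le a_2\|x\|^2$ and $\mathbb EV^+\le\lambda V+\gamma\|\epsilon\|^2$ with $\lambda\in(0,1)$. Define
$$\varphi:=\max\{1,\|x\|/m\},\qquad \Psi:=V\varphi^\eta+bm^2 .$$
Take $\eta$ so small that $\beta:=(2\kappa/\Omega)^\eta$ satisfies $\beta\lambda<1$. Then choose $\varphi_0>1$ and $b>0$ such that
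$$\beta(\lambda+\gamma\varphi_0^{-2})<1,\qquad \beta\gamma\varphi_0^\eta+b\Omega^2<b .$$

Without overflow, $\|\epsilon\|\le m$ and $\varphi^+\le(2\kappa/\Omega)\varphi$. Considering $\varphi\ge\varphi_0$ and $\varphi<\varphi_0$ separately gives $m^2\varphi^\eta\le\varphi_0^{-2}V\varphi^\eta+\varphi_0^\eta m^2$. Hence
$$\mathbb E\Psi^+\le\beta(\lambda+\gamma\varphi_0^{-2})V\varphi^\eta+(\beta\gamma\varphi_0^\eta+b\Omega^2)m^2\le\lambda_1\Psi$$
for a constant $\lambda_1<1$.

With overflow, put $\zeta:=1+\|[C\ \ D]\|$. Then $\|x\|/m\ge\varphi_1:=M_0/(\sqrt L\zeta)$, and we require $\varphi_1\ge\rho$. Thus $\|\epsilon\|\le m+\|z\|\le(1+\zeta)\|x\|$. With $\kappa_1:=\kappa(2+\zeta)$, we get $\|x^+\|\le\kappa_1\|x\|$ and $\varphi^+\le\kappa_1\varphi/\rho$. Therefore
$$\Psi^+\le\big(a_2\kappa_1^2(\kappa_1/\rho)^\eta+b\rho^2\varphi_1^{-2}\big)V\varphi^\eta .$$
Choosing first $\rho$ and then $M_0$ large makes this at most $\Psi/2$. So $\mathbb E\Psi$ decays geometrically along solutions. ∎

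## V. Examples

**Example 1 (the benchmark of [7]).** The example in [7, Section V] has the form (2), with two scalar sensor nodes, $p_1=p_2=0.8$ and uniformly distributed $(h,\tau)$. The data printed there give
$$CB=\operatorname{diag}\{-15.73,\,-11.358\},\qquad (CAB)_{11}\approx-5.00,\qquad (CAB)_{22}\approx-61.6 .$$
Since $D=0$, Assumption 3 holds, although $A$ is singular. By Theorem 3(b), the bounds on intervals and delays for which TOD gives EMSISS and a finite attenuation level are exactly those for which the unquantized loop is attractive.

For the next two examples, identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot\xi=a\xi-\frac{\lambda a}{\lambda-1}v_1,\qquad \lambda=e^a,\qquad z_1=\xi,$$
with a second output $z_2$ given below and TOD with unit weights. Assumption 3 holds by Remark 1. For $h=1$, $\tau=0$, no losses and no quantization, the two nodes act by
$$\text{node 1: }(\xi,v_1,v_2)\mapsto(0,\xi,v_2),\qquad \text{node 2: }(\xi,v_1,v_2)\mapsto(\lambda(\xi-v_1),v_1,z_2). \tag{15}$$

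**Example 2 (Assumption 2 cannot be dropped).** Take $a=\mathrm i\pi$ and $z_2=\xi/2$ in (15), so that $\lambda=-1$.

While only node 2 is served, $\xi_k=v_1/2+(-1)^kc$ for a constant $c$. For $k\ge1$ the errors then have moduli $|e_1|=|v_1/2-(-1)^kc|$ and $|e_2|=|c|$. At least one of $|v_1/2\pm c|$ is at least $|c|$. So $s^\circ$ serves node 1 at some $k\le2$, and the state becomes $(0,q,v_2)$ for some $q$. From there it follows one of the paths
$$(0,0,v_2)\to0\qquad\text{or}\qquad(q,q,0)\to(0,q,q/2)\to(0,0,q/2)\to0 .$$
Thus the unquantized loop reaches the origin within seven steps from every initial state.

However, $x=(1,0,-1/2)$ is a tie, and node 2 maps it to $-x$. The rule that prefers node 2 is not attractive. By Theorem 3(a), the system is not EMSISS.

**Example 3 (one quadratic function per node is not enough).** Take $\lambda=\frac14+\mathrm i$, $a=\log\lambda$ and $z_2=\frac32\operatorname{Re}\xi$. Let $(h,\tau)$ be uniform on $[1-\eta,1+\eta]\times[0,\eta]$, and let $p_1=p_2=1-\eta$.

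We show that for small $\eta>0$ the system is EMSISS with a finite attenuation level. We also show that no function
$$V(x)=x^\top P_{s^\circ(x)}x,\qquad P_1,P_2\succ0, \tag{16}$$
is nonincreasing in expectation along the unquantized loop. These are the functions on which [7, Theorem 1] is built.

Put $g:=\frac32(\lambda^{-1}-1)$ and $\omega:=\arg\lambda\approx75.96^\circ$. Then $|g|=15/(2\sqrt{17})$ and $\cos\omega=1/\sqrt{17}$.

*Stability.* First let $\eta=0$, with ties resolved arbitrarily. After node 1 is served, the state is $(0,q,v_2)$. Since $|1+\lambda|>\frac32|\lambda|$, it then follows one of the paths
$$(0,0,v_2)\to0\qquad\text{or}\qquad(-\lambda q,q,0)\to(0,-\lambda q,0)\to0 .$$

Suppose instead that node 1 is never served. Then $\xi_k=\lambda v_1/(\lambda-1)+\lambda^kc$ for a constant $c$, and for $k\ge1$,
$$e_1=-\frac{v_1}{\lambda-1}-\lambda^kc,\qquad e_2=\operatorname{Re}(g\lambda^kc).$$
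If $c=0$, then $|e_1|\le|e_2|$ forces the state to be zero. If $c\ne0$, then $|e_1|/|\lambda^kc|\to1$. Along even $k$, the angle $\arg(g\lambda^kc)$ moves modulo $180^\circ$ in steps of size $180^\circ-2\omega$. So infinitely often
$$|e_2|/|\lambda^kc|\le|g|\cos\omega=15/34 .$$
This contradicts $|e_1|\le|e_2|$.

Every solution therefore reaches zero. By Theorem 1, there is $N$ with $\|x_N\|\le\frac14\|x_0\|$ for all resolutions of ties. By compactness and the closed graph of $\mathcal S$, all loss-free solutions satisfy $\|x_N\|\le\frac12\|x_0\|$ when $\eta$ is small. With $\kappa$ chosen uniformly for small $\eta$,
$$\mathbb E\|x_N\|^2\le\big(\tfrac14+N\eta\kappa^{2N}\big)\|x_0\|^2 .$$
For small $\eta$ the unquantized loop is thus attractive, and Theorem 3(b) applies.

*No function (16) works.* Let $\lambda_\eta:=\mathbb Ee^{ah}$, and define
$$X(\xi):=\big(\xi,\,0,\,\tfrac32\operatorname{Re}(\xi/\lambda_\eta)\big),\qquad R(\xi):=X(\xi)^\top P_2X(\xi).$$
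Since $R$ is a positive definite real quadratic form on $\mathbb C$, we have $R(\xi)+R(\mathrm i\xi)=\alpha|\xi|^2$ for some $\alpha>0$.

For $\eta=0$, node 2 wins strictly at $X(\xi)$ whenever $|\operatorname{Re}(g\xi)|>|\xi|$. This holds if $g\xi$ is nonzero and within $56^\circ$ of the real axis. Choose $\xi$ with $\arg(g\xi)=52^\circ$. Then node 2 wins strictly at $X(\xi')$ for each $\xi'\in\{\xi,\mathrm i\xi,\lambda\xi,\mathrm i\lambda\xi\}$.

By continuity, for small $\eta$ node 2 wins at $X(\xi)$, at $X(\mathrm i\xi)$, and at all their successors after a delivered packet. Given delivery, these successors have means $X(\lambda_\eta\xi)$ and $X(\mathrm i\lambda_\eta\xi)$.

If (16) were nonincreasing in expectation, Jensen's inequality would give
$$R(\xi)\ge(1-\eta)R(\lambda_\eta\xi),\qquad R(\mathrm i\xi)\ge(1-\eta)R(\mathrm i\lambda_\eta\xi).$$
Adding these yields $1\ge(1-\eta)|\lambda_\eta|^2$. This is false for small $\eta$, because $|\lambda|^2=17/16$.

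## VI. Conclusion

When bounded transmission intervals and delays have a joint density, mean-square convergence of the unquantized loop is necessary and sufficient for EMSISS with a finite $\mathcal H_\infty$ level. We proved this for nondegenerate quadratic protocols under a rank condition, and for TOD under Assumption 3 with ties given to the least reliable node. The equivalence fails under periodic sampling, and it covers systems that no choice of one quadratic Lyapunov function per node can certify. We have not determined whether it survives with constant delays, or for TOD without Assumption 3. Efficient computation of the best attenuation level is also left for future work.
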